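# On finite versus full anticipation in the linear quadratic problem with time reversed Markov jumps and the duality with finite memory filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear quadratic problem for systems driven by a finite Markov chain in reverse time, when the controller sees the jumps $h$ steps in advance. Let the chain be irreducible and the initial state nondegenerate, and let the system be weakly detectable or have no terminal cost. We prove that, if the optimal cost is bounded in the horizon for one finite $h$, then it approaches the cost under full anticipation exponentially fast in $h$, uniformly in the horizon. If moreover the system is mean square detectable or has invertible state matrices, a bounded cost under full anticipation forces a bounded cost under some finite anticipation. Examples show that neither hypothesis on the system can simply be removed, and that the exponential order is best possible. By duality, the same results compare the Kalman filter of a Markov jump linear system with observers whose gains depend on the last $h+1$ modes.

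## I. Introduction

This note concerns the value of advance information for systems whose parameters follow a Markov chain run backwards. Let $\{\eta(t),\,t\ge0\}$ be a Markov chain on $\{1,\dots,N\}$. For a horizon $\ell$, put $\theta(t)=\eta(\ell-t)$ and consider

$$
\Phi:\quad x(t+1)=A_{\theta(t)}x(t)+B_{\theta(t)}u(t),\qquad x(0)=x_0,\quad 0\le t<\ell. \tag{1}
$$

Gutierrez and Costa [1] introduced these systems to model jumps that reach the plant in first in, last out order. Their main result [1, Theorem 4.1] solves the *time reversed Markov jump linear quadratic* (TRM-JLQ) problem on a fixed horizon, for linear feedback with gains depending on the current mode. The solution is dual to the *linear minimum mean square estimator* (LMMSE) of a standard *Markov jump linear system* (MJLS) [3].

Let $J_h(\ell)$ be the optimal cost when $u(t)$ may depend on the modes up to time $t+h$. The cost obtained in [1] is $J_0(\ell)$, and no information structure can do better than $J_\infty(\ell)$. Gutierrez-Pachas, Costa and Vargas [2] derived precomputable Riccati equations for anticipative observations. Such equations give the optimal cost for each horizon. They do not by themselves tell whether it stays bounded as $\ell$ grows, or how far it lies from $J_\infty(\ell)$.

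We address both questions in Theorem 4.2. Suppose that $\eta$ is irreducible, that $x_0$ has a positive definite second moment, and that $\Phi$ is weakly detectable or has no terminal cost. If $J_h$ is bounded in $\ell$ for some finite $h$, and $h^*$ is the least such $h$, then there are $c$ and $\gamma\in(0,1)$ with

$$
0\le J_h(\ell)-J_\infty(\ell)\le c\,\gamma^h\qquad\text{for all } h\ge h^*,\ \ell\ge1. \tag{2}
$$

If in addition $\Phi$ is mean square detectable, or all $A_i$ are invertible, then such an $h^*$ exists whenever $J_\infty$ is bounded. The improvement over [1] can be unlimited: already with $n=2$ and $N=3$, $h^*$ can be finite and arbitrarily large.

In filtering, estimators whose gains depend on a finite history of modes were proposed by Smith and Seiler [4] and developed by Dolz et al. [5]. The latter leave the a priori feasibility of their design and an analytical description of the trade-off between performance and complexity for future work. Costa and de Saporta [6] interpolate between the LMMSE and the Kalman filter by clustering the modes. For a constant state matrix, Marelli et al. [7] characterize boundedness of the Kalman error apart from a boundary case. The dual of our theorem says, for instance for an irreducible chain and positive definite process noise, that a bounded Kalman error can always be matched by finite history estimators up to an exponentially small excess.

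Related results are known under uniform hypotheses. Controllers depending on finite paths of modes are used for worst case stabilization in [8], [9], and an exponentially small regret in the look-ahead is proved in [10] for uniformly controllable systems with strongly convex costs. Here the plant may be uncontrollable and unobservable over arbitrarily long stretches, so the Riccati matrices along a path need not be bounded. Almost sure forgetting, as in Bougerol [11], is then not enough, because rare paths may dominate the expected cost. To our knowledge, neither (2) nor the equivalence of finite and full anticipation has been obtained in this setting.

The note is organized as follows. Section II fixes the notation. Section III introduces two growth rates of $\Phi$ and proves a forgetting estimate in expectation. Section IV contains the main theorems and the examples. The duality is given in Section V, and Section VI concludes.

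## II. Notation and the system setup

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $'$ for transposition. We have $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and the output is

$$
y(t)=C_{\theta(t)}x(t)+D_{\theta(t)}u(t)\quad(0\le t<\ell),\qquad y(\ell)=E_{\theta(\ell)}x(\ell).
$$

Throughout, $C_i'D_i=0$, $D_i'D_i>0$, and $x_0$ is independent of $\eta$ with $\mathbb E\{x_0x_0'\}=\Delta>0$. The chain has transition probabilities $p_{ij}$ and distribution $\upsilon_i(t)=\Pr(\eta(t)=i)$, where $\upsilon(0)$ is arbitrary and does not depend on $\ell$. Irreducibility is assumed only where stated, and periodic chains are always allowed.

The $\sigma$-algebra generated by $x_0,\theta(0),\dots,\theta(\min\{t,\ell\})$ is $\mathcal F_t$. We put $M=\max\{1,\|A_1\|,\dots,\|A_N\|\}$. The letter $c$ denotes positive constants that do not depend on $\ell$ and may change from line to line.

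A *word* is a finite sequence of modes $w=w_0\cdots w_{k-1}$, of length $|w|=k$. We set

$$
A_w=A_{w_{k-1}}\cdots A_{w_0},\qquad q(w)=\prod_{t=0}^{k-2}p_{w_{t+1}w_t},
$$

and call $w$ *admissible* if $q(w)>0$. The word $\theta(s)\cdots\theta(t-1)$ is denoted by $\theta[s,t)$, so that

$$
\Pr(\theta[t,t+k)=w)=\upsilon_{w_{k-1}}(\ell-t-k+1)\,q(w). \tag{3}
$$

For a function $\phi\ge0$ on words, define

$$
\mathcal E_k(\phi)=\max_i\sum_{|w|=k}p_{iw_{k-1}}\,q(w)\,\phi(w).
$$

This is the largest value of $\mathbb E\{\phi(\theta[0,k))\}$ over all initial distributions when $\ell=k$. By the Markov property of $\eta$, it also bounds the conditional expectation of $\phi(\theta[t-k,t))$ given $\theta(t),\dots,\theta(\ell)$. Conditioning successively, starting with the leftmost interval, we get

$$
\mathbb E\Big\{\prod_j\phi_j(\theta[s_j,t_j))\Big\}\le\prod_j\mathcal E_{t_j-s_j}(\phi_j) \tag{4}
$$

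for disjoint intervals $[s_j,t_j)\subset[0,\ell)$.

Suppose that $\phi$ is *submultiplicative*, that is, $\phi(vw)\le\phi(v)\phi(w)$. Then (4) gives $\mathcal E_{k+r}(\phi)\le\mathcal E_k(\phi)\mathcal E_r(\phi)$, and we can define

$$
\rho(\phi)=\lim_k\mathcal E_k(\phi)^{1/k}=\inf_k\mathcal E_k(\phi)^{1/k}.
$$

Thus $\rho(\phi)<1$ if and only if $\mathcal E_k(\phi)<1$ for some $k$, and in that case $\mathcal E_k(\phi)$ tends to zero exponentially.

## III. Properties of system $\Phi$

Consider (1) along a fixed word $w$ of length $k$. Let $\mathcal R_w$ be the subspace of states reachable at time $k$ from $x(0)=0$. Let $\mathcal N_w$ be the subspace of initial states for which $u=0$ gives $y(0)=\dots=y(k-1)=0$. Define

$$
f(w)=\max_{\|x\|\le1}\operatorname{dist}(A_wx,\mathcal R_w),\qquad g(w)=\max_{x\in\mathcal N_w,\ \|x\|\le1}\|A_wx\|.
$$

The first is the growth that no input can prevent, and the second is the growth that the output does not reveal. Both are at most $M^k$. Concatenating inputs shows that $f$ is submultiplicative. So is $g$, since $\mathcal N_{vw}\subset\mathcal N_v$ and $A_v\mathcal N_{vw}\subset\mathcal N_w$. We put

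$$
\rho_c=\rho(f^2),\qquad \rho_o=\rho(g^2).
$$

Let $\mathcal Z_i$ be the intersection of the $\mathcal N_w$ over all admissible words starting with $i$, and let $\Pi_i$ be the orthogonal projection onto $\mathcal Z_i^\perp$. Then

$$
C_i\mathcal Z_i=\{0\},\qquad A_i\mathcal Z_i\subset\mathcal Z_j\quad\text{if the word } ij \text{ is admissible}. \tag{5}
$$

Put $\hat A_i=A_i(I-\Pi_i)$ and $\hat g(w)=\|\hat A_w\|$. By (5), $\hat A_w=A_w(I-\Pi_{w_0})$ for admissible $w$. The next notion is the analogue for $\Phi$ of the weak detectability of Costa and do Val [12].

**Definition 3.1.** $\Phi$ is *weakly detectable* if $\rho(\hat g^2)<1$.

**Remark 1.** Weak detectability asks for mean square stability only of the motions that are almost surely invisible. Since $\hat g\le g$ on admissible words, it follows from $\rho_o<1$. In turn, $\rho_o<1$ follows from *mean square detectability*, meaning that $\rho(\phi^2)<1$ for $\phi(w)=\|(A+\Theta C)_w\|$ and some gains $\Theta_i$. Indeed, $A_w$ and $(A+\Theta C)_w$ agree on $\mathcal N_w$. If all $C_i'C_i>0$, then $\rho_o=0$.

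**Lemma 3.1.** *For each $k$ there is $c_k\ge1$ such that the following holds along every word $w$ of length $k$, with $Y=\sum_{t<k}\|y(t)\|^2$.*

*(a) Some input, linear in $x(0)$, gives $\|x(k)\|\le f(w)\|x(0)\|$ and $Y\le c_k\|x(0)\|^2$.*

*(b) Every input gives*

$$
\operatorname{dist}(x(0),\mathcal N_w)^2\le c_kY,\qquad \|x(k)\|^2\le2g(w)^2\|x(0)\|^2+c_kY.
$$

*Proof.* There are finitely many words of length $k$, so we may fix $w$. For (a), take the input of least norm that cancels the projection of $A_wx(0)$ on $\mathcal R_w$.

For (b), write $x(0)=x^N+x^\perp$ with $x^N\in\mathcal N_w$ and $x^\perp\perp\mathcal N_w$. Since $C_i'D_i=0$ and $D_i'D_i>0$, the linear map $(x(0),u)\mapsto y$ has kernel $\mathcal N_w\times\{0\}$. Hence $\|x^\perp\|^2+\|u\|^2\le cY$. Finally, $x(k)$ is the sum of $A_wx^N$ and a linear function of $(x^\perp,u)$. ∎

**Lemma 3.2.** *Let $\eta$ be irreducible and let $\phi\ge0$ be a function on words.*

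*(a) $\mathcal E_k(\phi)\le\sum_{|w|=k}q(w)\phi(w)\le c\,\mathcal E_k(\phi)$, with $c$ depending only on the chain.*

*(b) There are $r_0$ and $\varepsilon>0$ such that, whenever $t+|v|\le\ell-r_0$,*

$$
\varepsilon\, q(v)\le\Pr\big(\theta[t,t+|v|)=v\mid\mathcal F_t\big)\le q(v)/\varepsilon\qquad\text{a.s. on }\{\theta(t)=v_0\}.
$$

*(c) If $\sum_{t=1}^{\ell-r}\mathbb E\{\phi(\theta[0,t))\}$ is bounded in $\ell$ for some fixed $r$, then $\sum_wq(w)\phi(w)<\infty$, the sum being over all words.*

*Proof.* Part (a) holds because $p_{ij}\le1$ and every column of $[p_{ij}]$ has a positive sum.

The masses of the cyclic classes are permuted cyclically as time advances. By the convergence theorem for irreducible chains, there are $r_0$ and $\varepsilon$ such that $\upsilon_i(s)\ge\varepsilon$ whenever $s\ge r_0$ and the class of $i$ has positive mass at time $s$. With $k=|v|$, the probability in (b) equals

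$$
q(v)\,\upsilon_{v_{k-1}}(\ell-t-k+1)/\upsilon_{v_0}(\ell-t).
$$

If $v$ is admissible and the denominator is positive, the two classes involved have the same positive mass at the respective times. Both values of $\upsilon$ then lie in $[\varepsilon,1]$, which proves (b).

For (c), keep the terms with $t\le T$, express them by (3), and average over $\ell$. The Cesàro means of $\upsilon$ converge to the invariant distribution, whose entries are positive. This bounds $\sum_{|w|\le T}q(w)\phi(w)$ independently of $T$. ∎

**Lemma 3.3.** *(a) Let $\tilde\Phi$ be obtained from $\Phi$ by replacing $A_i$ with $A_i\Pi_i$. Then $\tilde\Phi$ is weakly detectable. Along an admissible word $w$, with the same initial state and input, its state satisfies $x(t)-\tilde x(t)\in\mathcal Z_{w_t}$, and the outputs of the two systems agree, for $t<|w|$.*

*(b) If $\eta$ is irreducible and all $A_j$ are invertible, then for each $i$ there is an admissible word $v$ starting with $i$ such that $\mathcal N_v=\mathcal Z_i$.*

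*(c) If $\eta$ is irreducible and $\Phi$ is weakly detectable, then $\rho(g^\alpha)<1$ for some $\alpha>0$.*

*Proof.* (a) With $i=w_t$,

$$
x(t+1)-\tilde x(t+1)=A_i\big(x(t)-\tilde x(t)+(I-\Pi_i)\tilde x(t)\big).
$$

Induction and (5) give the claims on states and outputs. Hence the two systems have the same spaces $\mathcal Z_i$, and $\tilde\Phi$ is weakly detectable because $A_i\Pi_i(I-\Pi_i)=0$.

For the other parts, choose $v$ minimizing $\dim\mathcal N_v$ among the admissible words that start with $i$. Then $\mathcal N_{vw}=\mathcal N_v$ for every admissible extension $vw$, so

$$
A_v\mathcal N_v\subset\mathcal Z_j\quad\text{whenever } vj\text{ is admissible}. \tag{6}
$$

(b) By (5), invertibility and irreducibility, all $\mathcal Z_j$ have the same dimension. Then (6) gives $\dim\mathcal N_v\le\dim\mathcal Z_i$, while $\mathcal Z_i\subset\mathcal N_v$.

(c) Let $\chi$ be the indicator of the words in which $v$ does not occur as a block of consecutive letters. Irreducibility gives $\mathcal E_k(\chi)\le c\kappa^k$, and weak detectability gives $\mathcal E_k(\hat g^2)\le c\beta^k$, for some $\kappa,\beta\in(0,1)$.

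Let $w=w^1w^2$ be admissible, with $|w^1|=k$ and $|w^2|=rk$. If $v$ occurs in $w^1$, then (5) and (6) show that $A_{w^1}\mathcal N_w\subset\mathcal Z_j$, where $j$ is the first letter of $w^2$. In that case $g(w)\le M^k\hat g(w^2)$. For $0<\alpha\le2$, (4) and Jensen's inequality therefore yield

$$
\mathcal E_{(r+1)k}(g^\alpha)\le\big(cM^{2k}\beta^{rk}\big)^{\alpha/2}+c\,\kappa^kM^{\alpha(r+1)k}.
$$

Choose $r$ with $M^2\beta^r<1$, and then $\alpha$ with $\kappa M^{\alpha(r+1)}<1$. The right hand side tends to zero as $k\to\infty$. ∎

We next show that a terminal penalty is forgotten exponentially fast in expectation. For a word $w$ of length $T$, $b\in\{0,1\}$ and $x(0)=x$, let

$$
V_w^b(x)=\min_u\Big\{\sum_{t<T}\|y(t)\|^2+b\|x(T)\|^2\Big\},\qquad \delta(w)=\max_{\|x\|\le1}\big(V_w^1(x)-V_w^0(x)\big).
$$

The proof uses the sum of the cost-to-go and a detectability term as a Lyapunov function, a device from deterministic predictive control [13]. Here its weights are random and unbounded.

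**Lemma 3.4.** *Let the chain be arbitrary. Suppose that $\rho_c<1$ and that $\rho(g^\alpha)<1$ for some $\alpha>0$. Then there are $k$, $c$ and $\gamma_0\in(0,1)$ such that $\mathcal E_k(f^2)<1$ and $\mathcal E_{rk}(\delta)\le c\gamma_0^r$ for all $r\ge1$.*

*Proof.* By Jensen's inequality we may assume $\alpha\le2$. Put $a(w)=2\max\{f(w)^2,4g(w)^2\}$. The hypotheses give $\mathcal E_k(a^{\alpha/2})\to0$, so we can fix $k$ with

$$
\mathcal E_k(f^2)<1,\qquad \mathcal E_k(a^{\alpha/2})\le2^{-8}.
$$

By continuity, $\mathcal E_k(f^{2\nu})<1$ for some $\nu>1$.

Take $\ell=rk$, any initial distribution, and $w=\theta[0,rk)$. Let $f_j,g_j,a_j$ be the values of $f,g,a$ on the block $\theta[jk,(j+1)k)$, $0\le j<r$. Define

$$
Z_r=1,\quad Z_j=1+f_j^2Z_{j+1},\qquad S_0=1,\quad S_{j+1}=1+4g_j^2S_j.
$$

If the inputs of Lemma 3.1(a) are used from time $jk$ on, the remaining cost, including $\|x(rk)\|^2$, is at most $c_kZ_j\|x(jk)\|^2$. In particular $\delta(w)\le c_kZ_0$. By Minkowski's inequality and (4),

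$$
\big(\mathbb E\{Z_0^\nu\}\big)^{1/\nu}\le\sum_{j\ge0}\mathcal E_k(f^{2\nu})^{j/\nu}<\infty. \tag{7}
$$

*Step 1: decrease along a path.* Let $\|x\|\le1$ and consider the trajectory attaining $V_w^0(x)$. Put $\xi_j=\|x(jk)\|^2$ and $W_j=\sum_{jk\le t<rk}\|y(t)\|^2$. Optimality and Lemma 3.1(b) give

$$
W_j\le c_kZ_j\xi_j,\qquad \xi_{j+1}\le2g_j^2\xi_j+c_k(W_j-W_{j+1}).
$$

Let $\Lambda_j=\xi_j/S_j+c_kW_j$. Dividing the second inequality by $S_{j+1}\ge\max\{1,4g_j^2S_j\}$ gives $\Lambda_{j+1}\le\Lambda_j-\xi_j/(2S_j)$. The first gives $\Lambda_j\le(1+c_k^2Z_jS_j)\xi_j/S_j$. Hence

$$
\Lambda_{j+1}\le\Big(1-\frac1{2+2c_k^2Z_jS_j}\Big)\Lambda_j,\qquad \Lambda_0\le1+c_k^2Z_0. \tag{8}
$$

*Step 2: many indices have small weights.* Let $\mathcal B$ be the event that $\prod_{j\in Q}a_j\ge1$ for some $Q\subset\{0,\dots,r-1\}$ with $|Q|\ge r/4$. By Markov's inequality and (4), a given $Q$ has this property with probability at most $2^{-8|Q|}\le2^{-2r}$. Thus $\Pr(\mathcal B)\le2^{-r}$.

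If $Z_j>2$, then $f_j^2\cdots f_{j+d-1}^2>2^{-d}$ for some $d\ge1$. So $j$ is the first point of an interval of indices on which the product of the $a$'s exceeds one. Select such an interval for the smallest such $j$, then for the smallest one not yet covered, and so on. The selected intervals are disjoint, and their union $Q$ contains all these $j$ and satisfies $\prod_{j\in Q}a_j\ge1$. Outside $\mathcal B$, fewer than $r/4$ indices therefore have $Z_j>2$.

If $S_j>2$, then $j-1$ is the last point of an interval with the same property. Selecting from the right shows that, outside $\mathcal B$, fewer than $r/4$ indices have $S_j>2$.

*Step 3: conclusion.* Outside $\mathcal B$, more than $r/2+1$ of the indices $0,\dots,r$ satisfy $Z_jS_j\le4$. Let $j$ be the last of them, and put $\lambda=1-1/(2+8c_k^2)$. By (8), $\Lambda_j\le\lambda^{r/2}\Lambda_0$. Following the trajectory of Step 1 until time $jk$, and using Lemma 3.1(a) afterwards, shows that

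$$
V_w^1(x)-V_w^0(x)\le c_kZ_j\xi_j\le4c_k\Lambda_j.
$$

Consequently, on the whole probability space,

$$
\delta(w)\le4c_k\lambda^{r/2}(1+c_k^2Z_0)+c_kZ_0\mathbf 1_{\mathcal B}.
$$

By (7) and Hölder's inequality, $\mathbb E\{\delta(w)\}\le c\lambda^{r/2}+c\,2^{-r(1-1/\nu)}$, with $c$ independent of $r$ and of the initial distribution. ∎

## IV. The TRM-JLQ problem with anticipation

A control has *anticipation* $h\in\{0,1,\dots,\infty\}$ if $u(t)$ is $\mathcal F_{t+h}$-measurable for each $t$. It may be nonlinear and may use all past modes. The problem is to find

$$
J_h(\ell)=\min\ \mathbb E\Big\{\sum_{t=0}^\ell\|y(t)\|^2\Big\}
$$

over these controls. The value $J_h(\ell)$ is nonincreasing in $h$ and equals $J_\infty(\ell)$ for $h\ge\ell$. We say that $J_h$ is *bounded* if $\sup_\ell J_h(\ell)<\infty$. Let $h^*$ be the least finite $h$ for which $J_h$ is bounded, with $h^*=\infty$ if there is none.

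The next lemma is standard dynamic programming on windows of modes, and we do not claim it as new (compare [2], [3], [4]). The system matrices are evaluated at $\theta(t)$, and modes with time index beyond $\ell$ are omitted.

**Lemma 4.1.** *Let $P(\ell)=E_{\theta(\ell)}'E_{\theta(\ell)}$ and, for $t=\ell-1,\dots,0$,*

$$
\begin{aligned}
\bar P(t)&=\mathbb E\{P(t+1)\mid\theta(t),\dots,\theta(t+h)\},\\
R(t)&=D'D+B'\bar P(t)B,\qquad K(t)=-R(t)^{-1}B'\bar P(t)A,\\
P(t)&=C'C+A'\bar P(t)A-K(t)'R(t)K(t).
\end{aligned} \tag{9}
$$

*Then $u(t)=K(t)x(t)$ is optimal, and $J_h(\ell)=\mathbb E\{\operatorname{Tr}(P(0)\Delta)\}$.*

*Proof.* The matrix $P(t+1)$ is a function of $\theta(t+1),\dots,\theta(t+h+1)$. The Markov property is preserved under time reversal, so $\bar P(t)=\mathbb E\{P(t+1)\mid\mathcal F_{t+h}\}$. For a control of finite cost, $x(t+1)$ is square integrable and $\mathcal F_{t+h}$-measurable. Completing the square gives

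$$
\mathbb E\{\|y(t)\|^2+x(t+1)'P(t+1)x(t+1)\}=\mathbb E\{x(t)'P(t)x(t)+\|R(t)^{1/2}(u(t)-K(t)x(t))\|^2\}.
$$

It remains to sum over $t$. ∎

For $h=0$, the matrices $\mathbb E\{P(t)\mathbf 1_{\{\theta(t)=i\}}\}$ solve the coupled Riccati equations of [1, Theorem 4.1]. Our first comparison with full anticipation needs, like that theorem, no assumption on the chain.

**Theorem 4.1.** *Let the chain be arbitrary.*

*(a) If $\mathcal E_k(f^2)<1$, then $h^*\le k-1$. In particular, $\rho_c<1$ implies $h^*<\infty$.*

*(b) If $\rho_c<1$ and $\rho(g^\alpha)<1$ for some $\alpha>0$, then (2) holds with $c$ and $\gamma\in(0,1)$ independent of $h$ and $\ell$.*

*Proof.* (a) From a time $T\le\ell$ on, use the input of Lemma 3.1(a) on each complete block $[T+jk,T+(j+1)k)\subset[0,\ell)$, and use $u=0$ on the fewer than $k$ remaining steps. This *block policy* has anticipation $k-1$. If $f_j$ is the value of $f$ on block $j$, then

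$$
\sum_{t=T}^\ell\|y(t)\|^2\le cZ\|x(T)\|^2,\qquad Z=\sum_{j\ge0:\ T+jk\le\ell}f_0^2\cdots f_{j-1}^2,
$$

where $c$ does not depend on $T$. By (4), $\mathbb E\{Z\}\le(1-\mathcal E_k(f^2))^{-1}$. Taking $T=0$ proves (a).

(b) Take $k$ from Lemma 3.4 and suppose that $k\le h<\ell$. Put $r=\lfloor h/k\rfloor$, $T=rk$ and $w=\theta[0,T)$. This word is known to the controller at time zero. Apply the input attaining $V_w^1(x_0)$, followed by the block policy.

The cost incurred before $T$ is $V_w^1(x_0)-\|x(T)\|^2$, and it is at least $V_w^0(x_0)$. Hence $\|x(T)\|^2\le\delta(w)\|x_0\|^2$, and the total cost is at most

$$
V_w^0(x_0)+(1+cZ)\,\delta(w)\,\|x_0\|^2.
$$

Every control, whatever its anticipation, costs at least $V_w^0(x_0)$ on each path. The blocks in $Z$ are disjoint from $[0,T)$, so (4) and Lemma 3.4 give

$$
J_h(\ell)-J_\infty(\ell)\le\operatorname{Tr}(\Delta)\Big(1+\frac c{1-\mathcal E_k(f^2)}\Big)\mathcal E_{rk}(\delta)\le c\,\gamma_0^{\lfloor h/k\rfloor}.
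$$

This is (2) with $\gamma=\gamma_0^{1/k}$. The difference is zero for $h\ge\ell$, and the values $h^*\le h<k$ are covered by enlarging $c$. ∎

We turn to the converse statements. An anticipating controller makes the state depend on future modes, so it may hide the state from the outputs that are about to occur. With finite anticipation it can do so only for a limited time.

**Lemma 4.2.** *If $\eta$ is irreducible, $\Phi$ is weakly detectable and $h^*<\infty$, then $\rho_c<1$.*

*Proof.* Let $h=h^*$ and consider the optimal trajectory. Choose $k$ so large that, for every $i$, $\mathcal Z_i$ is the intersection of the $\mathcal N_v$ over the admissible words $v$ of length $k$ starting with $i$. Summing over those words,

$$
\|\Pi_iz\|^2\le c\sum_v\operatorname{dist}(z,\mathcal N_v)^2\qquad\text{for all } z\in\mathbb R^n.
$$

Put $\ell_1=\ell-r_0-k$. For $h\le t\le\ell_1$, the vector $z(t)=A_{\theta[t-h,t)}x(t-h)$ is $\mathcal F_t$-measurable. Lemma 3.2(b) therefore gives

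$$
\mathbb E\{\|\Pi_{\theta(t)}z(t)\|^2\}\le c\,\mathbb E\{\operatorname{dist}(z(t),\mathcal N_{\theta[t,t+k)})^2\}.
$$

Since $\|u(s)\|\le c\|y(s)\|$, we also have $\|x(t)-z(t)\|^2\le c\sum_{t-h\le s<t}\|y(s)\|^2$. With Lemma 3.1(b), it follows that

$$
\mathbb E\{\|\Pi_{\theta(t)}x(t)\|^2\}\le c\sum_{t-h\le s<t+k}\mathbb E\{\|y(s)\|^2\}.
$$

For $t<h$, $\mathbb E\{\|x(t)\|^2\}\le c$ because the cost is bounded. Setting $e(-1)=x_0$ and $e(t)=A_{\theta(t)}\Pi_{\theta(t)}x(t)+B_{\theta(t)}u(t)$, we conclude that $\sum_{t\le\ell_1}\mathbb E\{\|e(t)\|^2\}\le c$.

Now $x(t+1)=\hat A_{\theta(t)}x(t)+e(t)$, so

$$
x(t)=\sum_{s=-1}^{t-1}\hat A_{\theta[s+1,t)}\,e(s).
$$

In each product, bound the first $h$ factors (or all, if there are fewer) by $M$. For the others, condition on $\mathcal F_{s+h+1}$, with respect to which $e(s)$ is measurable. Lemma 3.2(a),(b) and weak detectability give $\beta\in(0,1)$ with

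$$
\mathbb E\{\|\hat A_{\theta[s+1,t)}e(s)\|^2\}\le c\,\beta^{t-s}\,\mathbb E\{\|e(s)\|^2\},\qquad s<t\le\ell_1.
$$

By Minkowski's inequality and Young's inequality for convolutions, $\sum_{t\le\ell_1}\mathbb E\{\|x(t)\|^2\}\le c$.

Finally, $x(t)\in A_wx_0+\mathcal R_w$ for $w=\theta[0,t)$. As $x_0$ is independent of the chain,

$$
\mathbb E\{\|x(t)\|^2\}\ge\lambda_{\min}(\Delta)\,\mathbb E\{f(\theta[0,t))^2\}.
$$

Lemma 3.2(a),(c) now yields $\sum_t\mathcal E_t(f^2)<\infty$, so $\rho_c<1$. ∎

This argument fails for $h=\infty$, where we use two results of ergodic theory. Let $\eta$ be irreducible, let $\Omega$ be the space of two-sided admissible sequences $\omega$, and let $\sigma$ be the left shift.

The *subadditive variational principle* ([14, Theorem 1.1], in the form of [15, Proposition 3.4]) states that, for $\phi\ge0$ submultiplicative on admissible words,

$$
\lim_t\frac1t\log\sum_{|w|=t}\phi(w)=\max_\mu\Big\{\operatorname{ent}(\mu)+\lim_t\frac1t\int\log\phi(\omega[0,t))\,d\mu\Big\}. \tag{10}
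$$

The sum is over admissible words, $\mu$ ranges over the shift invariant probability measures, and $\operatorname{ent}$ is the entropy rate. The maximum is attained at an ergodic measure. The statement in [15] is for one-sided sequences, and passing to two-sided ones preserves entropy and ergodicity.

*Kingman's theorem* [16] concerns an ergodic measure preserving map $\sigma$ and functions $\psi_t\ge0$ with $\psi_{t+s}\le\psi_t\cdot\psi_s\circ\sigma^t$ and $\log^+\psi_1$ integrable. It states that $t^{-1}\log\psi_t$ converges almost surely to $\inf_tt^{-1}\int\log\psi_t=\lim_tt^{-1}\int\log\psi_t\in[-\infty,\infty)$. We call this constant the *exponent* of $\psi_t$.

**Lemma 4.3.** *Let $\eta$ be irreducible and $J_\infty$ bounded. Put $d(w,v)=\max_{\|x\|\le1}\operatorname{dist}(A_wx,\mathcal R_w+\mathcal N_v)$.*

*(a) For every $k\ge1$, $\sum_w\sum_{|v|=k}q(wv)\,d(w,v)^2<\infty$.*

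*(b) If $\rho_o<1$, then $\rho_c<1$.*

*Proof.* (a) Let $w=\theta[0,t)$ and $v=\theta[t,t+k)$, with $t+k\le\ell$. For every control, Lemma 3.1(b) gives

$$
c_k\sum_{t\le s<t+k}\|y(s)\|^2\ge\operatorname{dist}(x(t),\mathcal N_v)^2\ge\operatorname{dist}(A_wx_0,\mathcal R_w+\mathcal N_v)^2.
$$

The expectation of the last term is at least $\lambda_{\min}(\Delta)\mathbb E\{d(w,v)^2\}$. Sum over $t$ along the optimal trajectory and apply Lemma 3.2(c).

(b) Suppose that $\rho_c\ge1$. The functions $qf^2$ and $qg^2$ are submultiplicative. By Lemma 3.2(a), the corresponding left hand sides of (10) are $\log\rho_c\ge0$ and $\log\rho_o<0$. Let $\mu$ be an ergodic maximizer for $qf^2$, and let $\lambda_f,\lambda_g$ be the exponents of $f(\omega[0,t))$ and $g(\omega[0,t))$ under $\mu$. Then

$$
2\lambda_g<\mathcal I\le2\lambda_f,\qquad \mathcal I:=-\operatorname{ent}(\mu)-\int\log p_{\omega_1\omega_0}\,d\mu. \tag{11}
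$$

*Step 1: some growth is neither controllable nor hidden.* Define the subspaces

$$
\mathcal R(\omega)=\bigcup_t\mathcal R_{\omega[-t,0)},\qquad \mathcal N(\omega)=\bigcap_t\mathcal N_{\omega[0,t)},\qquad \mathcal M(\omega)=\mathcal R(\omega)+\mathcal N(\omega).
$$

The union and the intersection are monotone, so each is attained at a finite $t$ depending on $\omega$. The matrix $A_{\omega_0}$ maps each of the three spaces into the corresponding space at $\sigma\omega$.

Let $T_t(\omega):\mathbb R^n/\mathcal R(\omega)\to\mathbb R^n/\mathcal R(\sigma^t\omega)$ be induced by $A_{\omega[0,t)}$. Its norm equals $f(\omega[0,t))$ when $\mathcal R_{\omega[0,t)}=\mathcal R(\sigma^t\omega)$. By stationarity, the measure of this event tends to one. Hence $\|T_t\|$ has exponent $\lambda_f$.

Identify $\mathbb R^n/\mathcal R$ with $(\mathcal M\cap\mathcal R^\perp)\oplus\mathcal M^\perp$. Then $T_t$ is block upper triangular. Its diagonal blocks are the maps induced on $\mathcal M/\mathcal R$ and on $\mathbb R^n/\mathcal M$. Denote their norms by $a_t$ and $b_t$, with exponents $\lambda_a$ and $\lambda_b$.

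We recall the proof of the classical bound $\lambda_f\le\max\{\lambda_a,\lambda_b\}$ (cf. [17]). Conjugation by $\operatorname{diag}(\varepsilon I,I)$ preserves the exponent and multiplies the off-diagonal block by $\varepsilon$. So for each $t$ and $\varepsilon>0$,

$$
\lambda_f\le\frac1t\int\log\big(\max\{a_t,b_t\}+\varepsilon M^t\big)\,d\mu.
$$

Let $\varepsilon\downarrow0$ by monotone convergence. Then let $t\to\infty$ by the reverse Fatou lemma, using $a_t,b_t\le M^t$. This gives the bound.

Every unit vector of $\mathcal M(\omega)/\mathcal R(\omega)$ has a representative in $\mathcal N(\omega)$ of norm at most some finite $c(\omega)$. Thus $a_t(\omega)\le c(\omega)g(\omega[0,t))$, and $\lambda_a\le\lambda_g$. By (11) we obtain

$$
2\lambda_b\ge\mathcal I. \tag{12}
$$

*Step 2: a convergent series.* Choose $k\ge1$ such that $\Gamma=\{\omega:\mathcal N_{\omega[0,k)}=\mathcal N(\omega)\}$ has positive measure. If $\sigma^t\omega\in\Gamma$, then $\mathcal R_{\omega[0,t)}+\mathcal N_{\omega[t,t+k)}\subset\mathcal M(\sigma^t\omega)$, and so

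$$
b_t(\omega)\le d(\omega[0,t),\omega[t,t+k)).
$$

Let $\kappa(\omega)$ be the conditional $\mu$-probability of the letter $\omega_0$ given $\omega_{-1},\omega_{-2},\dots$. It lies in $(0,1]$ almost surely, and $\int\log\kappa\,d\mu=-\operatorname{ent}(\mu)$. The product $\kappa_t=\prod_{s=0}^{t-1}\kappa\circ\sigma^s$ is the conditional probability of the word $\omega[0,t)$ given the same coordinates. Conditioning on them, we find for every $\phi\ge0$ that

$$
\int\frac{\phi(\omega[0,t))}{\kappa_t(\omega)}\,d\mu\le\sum_{|w|=t}\phi(w). \tag{13}
$$

Define

$$
\psi_t(\omega)=\frac{b_t(\omega)^2}{\kappa_t(\omega)}\prod_{s=0}^{t-1}p_{\omega_{s+1}\omega_s}.
$$

We have $\kappa_{t+k}\le\kappa_t$. Also, the product of transition probabilities is at most $c\,q(\omega[0,t+k))$, with $c$ independent of $t$. Applying (13) at length $t+k$, and then part (a), gives

$$
\sum_{t\ge1}\int\psi_t\cdot\mathbf 1_\Gamma\circ\sigma^t\,d\mu\le c\sum_w\sum_{|v|=k}q(wv)\,d(w,v)^2<\infty. \tag{14}
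$$

*Step 3: the same series diverges.* We have $\psi_{t+s}\le\psi_t\cdot\psi_s\circ\sigma^t$. By Birkhoff's theorem and (12), $t^{-1}\log\psi_t\to2\lambda_b-\mathcal I\ge0$ almost surely.

Let $\tau_1<\tau_2<\cdots$ be the return times to $\Gamma$, and let $\mu_\Gamma=\mu(\cdot\mid\Gamma)$. The first return map preserves $\mu_\Gamma$ and is ergodic, and $\tau_j/j\to1/\mu(\Gamma)$. The functions $\psi_{\tau_j}$ are submultiplicative over this map. Moreover,

$$
\log^+\psi_{\tau_1}\le\sum_{s=0}^{\tau_1-1}(2\log M-\log\kappa\circ\sigma^s),
$$

and by Kac's formula the right hand side has the finite integral $(2\log M+\operatorname{ent}(\mu))/\mu(\Gamma)$. Kingman's theorem for the return map now gives

$$
\inf_j\frac1j\int\log\psi_{\tau_j}\,d\mu_\Gamma=\frac{2\lambda_b-\mathcal I}{\mu(\Gamma)}\ge0.
$$

By Jensen's inequality, $\int\psi_{\tau_j}\,d\mu_\Gamma\ge1$ for every $j$. The left hand side of (14) is at least $\mu(\Gamma)\sum_j\int\psi_{\tau_j}\,d\mu_\Gamma=\infty$, a contradiction. ∎

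We can now state the main result.

**Theorem 4.2.** *Let $\eta$ be irreducible, with any period and any initial distribution. Suppose that $\Phi$ is weakly detectable or that $E=0$.*

*(a) If $h^*<\infty$, there are $c$ and $\gamma\in(0,1)$ such that*

$$
0\le J_h(\ell)-J_\infty(\ell)\le c\,\gamma^h\qquad\text{for all } h\ge h^*,\ \ell\ge1.
$$

*(b) Suppose also that $\rho_o<1$ (for instance, that $\Phi$ is mean square detectable) or that all $A_i$ are invertible. Then $h^*<\infty$ if and only if $J_\infty$ is bounded.*

*(c) If $\Phi$ is weakly detectable, then $h^*<\infty$ if and only if $\rho_c<1$.*

*Proof.* Part (c) is Theorem 4.1(a) together with Lemma 4.2.

For (a), first let $\Phi$ be weakly detectable. Then $\rho_c<1$ by (c), and $\rho(g^\alpha)<1$ for some $\alpha>0$ by Lemma 3.3(c), so Theorem 4.1(b) applies. If instead $E=0$, Lemma 3.3(a) shows that $\Phi$ has the same values $J_h(\ell)$ as the weakly detectable system $\tilde\Phi$, and we apply the first case to $\tilde\Phi$.

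In (b), one direction follows from $J_\infty\le J_h$. Conversely, let $J_\infty$ be bounded. If $\rho_o<1$, then Lemma 4.3(b) and Theorem 4.1(a) give $h^*<\infty$.

Now let all $A_i$ be invertible. Let $v^i$ be a word given by Lemma 3.3(b) for the mode $i$, and let $\tilde f$ be the function $f$ of $\tilde\Phi$. Consider an admissible word $wi$ with $|w|=t$. Since $\mathcal N_{v^i}=\mathcal Z_i$, some input along $w$ achieves $\|\Pi_ix(t)\|\le d(w,v^i)\|x(0)\|$. With the same input and $u(t)=0$, Lemma 3.3(a) gives

$$
\tilde x(t+1)=A_i\Pi_i\tilde x(t)=A_i\Pi_ix(t).
$$

Hence $\tilde f(wi)\le M\,d(w,v^i)$. As $q(wv^i)=q(wi)q(v^i)$ and $q(v^i)>0$, Lemma 4.3(a) yields $\sum_wq(w)\tilde f(w)^2<\infty$. Thus $\rho(\tilde f^2)<1$.

By Theorem 4.1(a) for $\tilde\Phi$ and Lemma 3.3(a), the system $\Phi$ with its terminal cost removed has a bounded cost for some finite anticipation. If $E=0$, this is the claim. Otherwise $\Phi$ is weakly detectable, and Lemma 4.2, applied with the terminal cost removed, gives $\rho_c<1$. Theorem 4.1(a) then gives $h^*<\infty$ for the original $E$. ∎

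The next three remarks show the limits of the theorem. In all of them the modes are independent and identically distributed, the input is scalar, $D_i'D_i=1$ and $\Delta=I$.

**Remark 2** (the hypothesis in (b), and the exponential order). Take modes $0,+,-$ with probabilities $p,\frac{1-p}2,\frac{1-p}2$, where $0<p<1$. Let $n=2$, $E=0$, $a>1$, and

$$
A_0=aI,\quad B_0=(0,1)',\quad C_0=0,\qquad A_\pm=0,\quad B_\pm=0,\quad\|C_\pm x\|=|x_2\mp x_1|.
$$

Here $\hat A_i=0$ for all $i$, so $\Phi$ is weakly detectable. By Lemma 4.1, $J_h(\ell)$ is the sum of the optimal costs from $(1,0)'$ and from $(0,1)'$. The second is at most $a^2$.

To compute the first, suppose that the first nonzero mode occurs at time $t<\ell$. Only the last $j=\min\{t,h\}$ inputs before $t$ can depend on its sign. If the earlier inputs contribute $\zeta$ to $x_2(t)$, the least remaining cost is $(\zeta\mp a^t)^2/s_j$, where $s_j=1+\sum_{r=0}^{j-1}a^{2r}$. Its mean over the sign is $(\zeta^2+a^{2t})/s_j$, so it is optimal to take the earlier inputs equal to zero. The optimal cost from $(1,0)'$ is therefore

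$$
\sum_{t<\ell}(1-p)\,p^t\,\frac{a^{2t}}{s_{\min\{t,h\}}}.
$$

Since $a^{2t}/s_t\le a^2$, we always have $J_\infty(\ell)\le2a^2$. If $pa^2\ge1$, however, $J_h$ is unbounded for every finite $h$. So the additional hypothesis in (b) cannot be dropped.

If $pa^2<1$, then $\rho_c<1$ and $\rho_o<1$, and the term $t=h+1$ gives, for $\ell\ge h+2$,

$$
J_h(\ell)-J_\infty(\ell)\ge(1-p)\,p^{h+1}\frac{a^{4h+2}}{s_hs_{h+1}}\ge c\,p^h,
$$

with $c>0$ independent of $h$. The order in (2) is thus best possible. As $p$ can be close to one, no single $\gamma<1$ serves all systems.

**Remark 3** (the hypothesis in (a)). Take $n=1$ and two equally likely modes, with $A_i=a>1$, $B_i=1$, $C_i=0$, $E_1=1$ and $E_2=0$. Recursion (9) reads $P=a^2\bar P/(1+\bar P)$. This map fixes zero, and its iterates from any positive value tend to $a^2-1$. Hence $J_h(\ell)\to a^2-1$ as $\ell\to\infty$ for every finite $h$, while $J_\infty(\ell)\to(a^2-1)/2$. So (2) may fail when $E\ne0$ and $\Phi$ is not weakly detectable.

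**Remark 4** ($h^*$ can be arbitrarily large). Take the chain of Remark 2, with $n=2$, $E=0$, $C_i'C_i=I$, $b\ge1$, and

$$
A_0=I,\quad B_0=0,\qquad A_\pm x=\big(b(x_1\mp x_2),\,0\big)',\quad B_\pm=(0,1)'.
$$

If $w$ contains two nonzero letters, the input at the first can be chosen so that the second annihilates the state. So $f(w)=0$ for these words, and $f$ is bounded on the others. Thus $\rho_c\le p<1$ and $\rho_o=0$, so $h^*<\infty$ and (2) holds.

Now start from $(1,0)'$, and consider the event that $\theta(0)\ne0$ and that the first $j$ gaps between nonzero modes all exceed $h$. Its probability tends to $(1-p)p^{hj}$ as $\ell\to\infty$. On this event, given the times of these modes, each sign is independent of the state on which it acts. The mean square of $x_1$ is therefore multiplied by at least $b^2$ at each of them. Summing over $j$,

$$
\liminf_\ell J_h(\ell)\ge(1-p)\sum_{j\ge0}(b^2p^h)^j.
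$$

Hence $h^*>2\log b/\log(1/p)$. In particular, the cost $J_0$ of [1] is unbounded in this example.

## V. The duality between the TRM-JLQ problem with anticipation and finite memory filtering of MJLS

With the time indexing of [1], consider the MJLS

$$
z(t+1)=F_{\eta(t+1)}z(t)+G_{\eta(t+1)}\zeta(t),\qquad y^{\mathrm f}(t)=L_{\eta(t+1)}z(t)+H_{\eta(t+1)}\zeta(t),
$$

where $G_iH_i'=0$ and $H_iH_i'>0$. The vectors $z(0),\zeta(0),\zeta(1),\dots$ have zero mean and are independent of each other and of $\eta$. The covariance of $z(0)$ is $\Sigma$, and that of $\zeta(t)$ is $I$. An *observer with memory $h$* has the form

$$
\hat z(t+1)=F_{\eta(t+1)}\hat z(t)+K^{\mathrm f}(t)\big(y^{\mathrm f}(t)-L_{\eta(t+1)}\hat z(t)\big),\qquad \hat z(0)=0,
$$

where $K^{\mathrm f}(t)$ is a function of $t$ and of $\eta(t+1-h),\dots,\eta(t+1)$, negative times being omitted. Let $J_h^{\mathrm f}(\ell)$ be the least value of $\mathbb E\{\|z(\ell)-\hat z(\ell)\|^2\}$ in this class. The case $h=0$ is the LMMSE, and $h=\infty$ is the Kalman filter in predictor form. The *dual system* $\Phi$ has $\Delta=I$ and the matrices of Table I.

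| FILTERING of MJLS | CONTROL of $\Phi$ |
|:---:|:---:|
| $F_i,\ L_i,\ G_i,\ H_i$ | $A_i',\ B_i',\ C_i',\ D_i'$ |
| $\Sigma$ | $E_i'E_i$ |
| $\eta(t)$ | $\theta(\ell-t)$ |
| $K^{\mathrm f}(t)$ | $-K(\ell-1-t)'$ |
| memory $h$ | anticipation $h$ |
| Kalman filter | full anticipation |

*Table I. The duality with memory and anticipation.*

**Theorem 5.1.** *We have $J_h^{\mathrm f}(\ell)=J_h(\ell)$ for all $h$ and $\ell$, and for each $h$ one sequence of gains is optimal for all $\ell$. Hence Theorems 4.1 and 4.2 hold for $J_h^{\mathrm f}$ whenever the dual system satisfies their hypotheses.*

*In particular, let $\eta$ be irreducible and let the dual system have $\rho_o<1$, as happens when all $G_iG_i'>0$. Then the Kalman filter has bounded mean square error if and only if some observer with finite memory does. In that case $J_h^{\mathrm f}(\ell)-J_\infty^{\mathrm f}(\ell)\le c\gamma^h$ for all $h\ge h^*$ and all $\ell$, with $\gamma\in(0,1)$.*

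*Proof.* By Table I, observers with memory $h$ correspond one to one to feedbacks $u(s)=K(s)x(s)$ whose gain depends on $s$ and $\theta(s),\dots,\theta(s+h)$. Let $\tilde z=z-\hat z$ and $s=\ell-1-t$. With the matrices evaluated at $\theta(s)=\eta(t+1)$,

$$
\tilde z(t+1)=(A+BK(s))'\tilde z(t)+(C+DK(s))'\zeta(t).
$$

Thus $x(s)'\tilde z(t+1)=x(s+1)'\tilde z(t)+y(s)'\zeta(t)$, and summing gives

$$
x_0'\tilde z(\ell)=x(\ell)'z(0)+\sum_{s<\ell}y(s)'\zeta(\ell-1-s).
$$

Take $x_0$ independent of all other variables. Squaring and taking expectations, we obtain $\mathbb E\{\|\tilde z(\ell)\|^2\}=\mathbb E\{\sum_{s\le\ell}\|y(s)\|^2\}$. By Lemma 4.1 the optimal control lies in this class of feedbacks, so the two minima agree. Written in terms of $\eta$, recursion (9) runs forward from $\Sigma$ and does not involve $\ell$, so the same gains are optimal at all times. The last assertions follow from Theorem 4.2 and Remark 1. ∎

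**Remark 5.** An observer with memory $h$ uses at most $N^{h+1}$ precomputed gains per time step. In the situation of the second part of Theorem 5.1, a bounded Kalman error is therefore matched within $\varepsilon$, at all times, with $O(\varepsilon^{-\log N/\log(1/\gamma)})$ gains per step. By contrast, the number of possible Kalman gains may grow exponentially with time.

## VI. Concluding remarks

We have compared the TRM-JLQ problem under finite and full anticipation, uniformly in the horizon. For an irreducible chain and a system that is weakly detectable or has no terminal cost, the excess cost of anticipation $h$ is exponentially small as soon as one finite anticipation gives a bounded cost. If in addition $\rho_o<1$ or the state matrices are invertible, this happens exactly when the cost under full anticipation is bounded. Table I carries these facts over to finite memory estimators and the Kalman filter.

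The constant $\gamma$ produced by the proof is conservative, and we have not identified its best value for a given system. For reducible chains we have proved only the sufficient conditions of Theorem 4.1.
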